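# Admissible Controls for Systems with Drifts of Unbounded Variation: An Energy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when every control is admissible, that is, yields a unique strong solution, for the equation $dX_t=(b_1(t,X_t)+b_2(X_t)b_3(t,\alpha_t))dt+dB_t$ in $\mathbb R^d$ with bounded Borel coefficients. We prove that this holds if the local $L^1$ modulus of continuity $\omega$ of $b_2$ satisfies $\int_0 dh/\omega(h)=\infty$ and the initial point lies outside a polar set determined by $b_2$. This set is empty for $d=1$ and can be nonempty for $d\ge3$. The control need only be progressively measurable, and $b_2$ may be discontinuous and of unbounded variation. The condition is sharp in the scale of moduli: every concave modulus that violates it admits a counterexample with a bang–bang control. The proof rests on an energy inequality for the time Brownian motion needs to accumulate several additive functionals in succession. It is essential that $b_2$ does not depend on time: for $d=1$, $b_1=0$ and the moduli $h\log(1/h)(\log\log(1/h))^\kappa$, allowing time dependence lowers the uniqueness threshold from $\kappa=1$ to $\kappa=1/2$. As an application, we obtain a series test for corridor models with infinitely many layers.

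*Keywords:* admissible control; pathwise uniqueness; random drift; Osgood condition; energy; local time.

*MSC:* 60H10, 93E20, 60J45, 60J55.

## 1. Introduction

This paper is concerned with controlled systems in $\mathbb R^d$ of the form
$$
X_t=x+\int_0^t\big(b_1(s,X_s)+b_2(X_s)b_3(s,\alpha_s)\big)ds+B_t ,\tag{1.1}
$$
where $B$ is a Brownian motion, the coefficients are bounded and Borel, and the control $\alpha$ is progressively measurable. A cost such as
$$
J(\alpha)=\mathbb E\Big[\int_0^Tf(s,X_s,\alpha_s)ds+g(X_T)\Big]
$$
is well defined once $\alpha$ determines $X$. One therefore calls $\alpha$ admissible if (1.1) has a unique strong solution. Our question is: *for which $b_2$ is every control admissible?*

The product structure in (1.1) comes from Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen [1]. Building on [16], they study the maximum principle for a scalar state when $b_2$ has bounded variation. Unique solvability is part of their definition of admissibility, as it is in the later work [9]. Their well-posedness theorem asks that $b_3(t,\alpha_t)$ be differentiable both in time and in the Malliavin sense, so it does not cover bang–bang controls. The size of the admissible set matters, because variational arguments take convex combinations and limits of controls.

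By the theorems of Zvonkin [21] and Veretennikov [19], any bounded deterministic drift gives a well-posed equation. Random drifts behave differently: the well-known example $\sqrt{|y-B_t|}\wedge1$ cancels the effect of the noise. Positive results have been obtained under Malliavin differentiability [1, 15, 20], or under Sobolev regularity with a one-sided gradient bound [8].

Other methods estimate the distance between two solutions directly. They include the local time method of Le Gall [12] and the logarithmic estimates of [2, 3], which work with coefficients of Sobolev or bounded variation type. The condition closest to ours is that of Li and Luo [13], used for SDEs in [14] (see also [4] for transport equations):
$$
|b(y)-b(y')|\le (g(y)+g(y'))\,\varrho(|y-y'|),\qquad g\in L^1_{\rm loc},\quad \int_0\frac{dh}{\varrho(h)}=\infty .\tag{1.2}
$$
Here a single function $g$ must serve at all scales. This excludes even a unit jump at the origin, which would force $g(y)+g(-y)\ge 1/\varrho(2|y|)$.

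We show that it is enough to impose Osgood's condition on the integral modulus $\sup_{|z|\le h}\|b_2(\cdot+z)-b_2\|_{L^1}$, locally in space. Every control is then admissible for all $x$ outside a polar set, and for all $x$ if $d=1$ (Theorem 3.2). The hypothesis covers bounded variation and the time-independent case of (1.2), and it is strictly weaker than either. No concave modulus that violates Osgood's condition can be allowed (Theorem 3.3).

The difficulty is that the region where $b_2$ oscillates at scale $h$ changes with $h$, while the distance $h$ between two solutions is correlated with their position. An argument using only density bounds for the solutions would apply equally to a time-dependent $b_2$, for which the statement is false (Theorem 4.5). We instead follow the law of the position at the moment each scale is reached, and show that crossing a scale lowers the energy of this law by a definite amount (Proposition 5.1).

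The monotonicity of potentials under stopping that we use is classical [18], and the resulting bound has the form of the Nash-Williams inequality [17]. Our counterexamples separate solutions scale by scale in summable times. Hess-Childs and Rowan [7] use that principle for unbounded drifts independent of the noise.

Section 2 gives an example and formulates the problem. Section 3 states the admissibility theorems, and Section 4 the underlying results on SDEs with random drift. Section 5 proves the energy inequality. Section 6 treats layered corridors. Section 7 contains the remaining proofs, and two appendices collect standard tools.

## 2. A motivating example and the admissibility problem

### 2.1. Probabilistic setting and notation

Fix $T>0$ and a filtered probability space satisfying the usual conditions, with an $(\mathcal F_t)$-Brownian motion $B$ in $\mathbb R^d$. The filtration may be larger than that of $B$. We write $\mathbb P_x$ and $\mathbb P_\nu$ for Wiener measure with initial point $x$ or initial law $\nu$. The open ball with centre $y$ and radius $r$ is $D(y,r)$, and $\varphi_r=\mathbf 1_{D(0,r)}/|D(0,r)|$. The first coordinate vector is $e_1$, and $1/0=\infty$.

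Let $\mathcal I_K$ be the class of processes
$$
\xi_t=\xi_0+\int_0^t\gamma_s\,ds+B_t
$$
with $\xi_0$ deterministic, $\gamma$ progressive and $|\gamma|\le K$. The condition on $\gamma$ says that $\xi-B$ is adapted and $K$-Lipschitz, so $\mathcal I_K$ is closed under pointwise limits.

For a bounded Borel function $f$ and an open set $U$, put
$$
\omega_U(f,h)=\sup_{|z|\le h}\int_U|f(y+z)-f(y)|\,dy .
$$

Let $p_t$ be the Brownian transition density and $G=\int_0^\infty e^{-t}p_t\,dt$. The mutual energy of two finite measures is
$$
\mathcal E(\mu,\nu)=\iint G(y-z)\,\mu(dy)\nu(dz).
$$
A Borel set is *polar* if it is null for every probability measure $\nu$ with $\mathcal E(\nu,\nu)<\infty$. For $d\ge2$, such a set has Hausdorff dimension at most $d-2$. For $d=1$ it is empty, since $G$ is bounded.

### 2.2. Motivating example

In the insurance model of [1], the manager's action takes effect when the surplus is outside a corridor $[-\rho,\rho]$. Suppose instead that active and inactive layers alternate near the boundary of the corridor. Given levels $1\ge\ell_1>\ell_2>\cdots\to0$, set
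$$
E=\bigcup_{n\ge1}(\ell_{2n},\ell_{2n-1}),\qquad w_n=\ell_n-\ell_{n+1}.\tag{2.1}
$$
With unit volatility, the model becomes
$$
dX_t=\big(\mu\tanh(X_t/M)-\alpha_t\operatorname{sgn}(X_t)\mathbf 1_E(|X_t|-\rho)\big)dt+dB_t .\tag{2.2}
$$
Its controlled coefficient has infinite variation. The resulting difficulty is already present in the reduced equation
$$
dX_t=\alpha_t\mathbf 1_E(X_t)\,dt+dB_t,\qquad X_0=x,\quad \alpha_t\in[0,1].\tag{2.3}
$$

Take $\alpha_t=\mathbf 1_{E^c}(x+B_t)$. Then $x+B$ solves (2.3). A path slightly above $x+B$ is pushed further up whenever the lower edge of an active layer lies between the two. Section 6 examines when these pushes can open a gap between two paths that start together.

### 2.3. General problem formulation

Let $\mathbb A$ be a Borel subset of a Euclidean space. Throughout, the functions
$$
b_1:[0,T]\times\mathbb R^d\to\mathbb R^d,\qquad b_2:\mathbb R^d\to\mathbb R^{d\times l},\qquad b_3:[0,T]\times\mathbb A\to\mathbb R^l
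$$
are bounded and Borel. A *control* is a progressive $\mathbb A$-valued process. A *solution* is a continuous adapted process satisfying (1.1) on $[0,T]$. It is *strong* if it is adapted to the augmented filtration generated by $B$ and $\int_0^\cdot b_3(s,\alpha_s)ds$. For a control adapted to $B$, this is the Brownian filtration.

**Definition 2.1 (Admissible controls).** A control is admissible at $x$ if (1.1) has a strong solution and any two solutions are indistinguishable.

## 3. Admissibility of controls with irregular drift

The only regularity hypothesis is the following.

**Assumption 3.1.** Every point of $\mathbb R^d$ has a bounded open neighbourhood $U$ such that
$$
\int_0^1\frac{dh}{\omega_U(b_2,h)}=\infty .
$$

For $b_2\in BV_{\rm loc}$ one has $\omega_U(b_2,h)\le Ch$, and under (1.2) one has $\omega_U(b_2,h)\le C\varrho(h)$. The assumption also holds for bounded functions in the Besov space $B^1_{1,\infty}$, whose modulus is $O(h\log(1/h))$.

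**Theorem 3.2 (Sufficient condition).** *Under Assumption 3.1 there is a polar set $\mathcal N$, depending only on $b_2$, such that every control is admissible at every $x\notin\mathcal N$. If $d=1$, then $\mathcal N=\emptyset$.*

*If moreover $x\notin\mathcal N$, each $b_3(t,\cdot)$ is continuous and $\alpha^n\to\alpha$ in $dt\otimes\mathbb P$-measure, then $\mathbb E\sup_{t\le T}|X_t^{\alpha^n}-X_t^\alpha|^p\to0$ for every $p\ge1$.*

*Idea of the proof.* Zvonkin's transformation removes $b_1$. For the distance between two solutions to grow from $2^{-j-1}$ to $2^{-j}$, one of them must then accumulate a fixed amount of an additive functional, whose density has $L^1$ norm at most of order $2^j\omega_U(b_2,2^{-j})$. The energy inequality shows that infinitely many such steps cannot be completed when the reciprocals of these norms have a divergent sum. The full argument is in Section 7.

**Theorem 3.3 (Sharpness).** *Let $\omega:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1dh/\omega(h)<\infty$. There is a set $E$ of the form (2.1) with*
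$$
\omega_{\mathbb R}(\mathbf 1_E,h)\le6\,\omega(h),\qquad 0<h\le1,
$$
*such that, for every $x\in\mathbb R$ and $T>0$, equation (2.3) with $\alpha_t=\mathbf 1_{E^c}(x+B_t)$ has two distinct strong solutions.*

*Proof.* See Subsection 7.2.

**Remark 3.4.** The coefficient $b_2(y)=\mathbf 1_E(y^1)e_1$ gives the same counterexample in every dimension and at every initial point. Thus Osgood's condition is the exact criterion for the class of coefficients with a prescribed concave modulus. We do not claim that it is necessary for each individual $b_2$.

## 4. SDEs with random irregular drift: existence, uniqueness and stability

The control enters (1.1) only through the process $b_3(t,\alpha_t)$. We therefore consider, for an arbitrary bounded progressive $\mathbb R^l$-valued process $\beta$, the equation
$$
X_t=x+\int_0^t\big(b_1(s,X_s)+b_2(X_s)\beta_s\big)ds+B_t .\tag{4.1}
$$

### 4.1. Existence, uniqueness and stability

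The polar set $\mathcal N$ below is constructed in Corollary 5.2.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $x\notin\mathcal N$. Then (4.1) has a strong solution $X$, and every solution is indistinguishable from it.*

*Let $X^n$ solve (4.1) with data $(x_n,\beta^n)$, where $x_n\to x$ and the $\beta^n$ are uniformly bounded and converge to $\beta$ in measure. Then $\mathbb E\sup_{t\le T}|X_t^n-X_t|^p\to0$ for every $p\ge1$.*

All three assertions follow from one estimate for approximate solutions. For $\xi\in\mathcal I_K$ with drift $\gamma$, define the defect
$$
e^\xi_t=\gamma_t-b_1(t,\xi_t)-b_2(\xi_t)\beta_t .
$$

**Proposition 4.2.** *Let Assumption 3.1 hold, let $x\notin\mathcal N$, and let $K,\varepsilon>0$. There is $\delta>0$ with the following property. For every progressive $\beta$ with $|\beta|\le K$ and all $X,Y\in\mathcal I_K$ such that*
$$
X_0=x,\qquad |Y_0-x|+\mathbb E\int_0^T(|e_t^X|+|e_t^Y|)\,dt\le\delta,
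$$
*one has $\mathbb P(\sup_{t\le T}|X_t-Y_t|>\varepsilon)\le\varepsilon$.*

Both results are proved in Subsection 7.1.1.

### 4.2. Exceptional initial points and time-dependent coefficients

Our counterexamples share one construction. Let $E\subset\mathbb R\times\mathbb R^d$ be open, let $W=x+B$, and consider
$$
dY_t=\mathbf 1_{E^c}(t,W_t)\,\mathbf 1_E(t,Y_t)\,e_1\,dt+dB_t,\qquad Y_0=x .\tag{4.2}
$$
The process $W$ is a strong solution. We look for another of the form $W+Ze_1$.

**Lemma 4.3.** *There are processes $Z^\epsilon$, $\epsilon>0$, adapted to $B$ and nondecreasing in both $t$ and $\epsilon$, such that*
$$
Z_t^\epsilon=\epsilon+\int_0^t\mathbf 1_{E^c}(s,W_s)\,\mathbf 1_E(s,W_s+Z_s^\epsilon e_1)\,ds .
$$
*With $Z^{0+}=\lim_{\epsilon\downarrow0}Z^\epsilon$, the process $W+Z^{0+}e_1$ is a strong solution of (4.2).*

*Moreover, let $f:\mathbb R\to\mathbb R$ be Lipschitz, $F(y,z)=\int_0^1f(y+rz)dr$ and $Z=Z^\epsilon$. Then*
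$$
dF(W_t^1,Z_t)=\partial_yF\,dB_t^1+\partial_zF\,dZ_t+\frac{f'(W_t^1+Z_t)-f'(W_t^1)}{2Z_t}\,dt,\tag{4.3}
$$
*where $|\partial_yF|\le\operatorname{Lip}f$ and $|\partial_zF|\le\frac12\operatorname{Lip}f$.*

The exceptional set cannot be dropped in general, even under bounded variation.

**Proposition 4.4.** *Let $d\ge3$. There is a bounded open set $E\subset\mathbb R^d$ with $\mathbf 1_E\in BV(\mathbb R^d)$ such that (4.1), with $x=0$, $b_1=0$, $b_2=\mathbf 1_Ee_1$ and $\beta_t=\mathbf 1_{E^c}(B_t)$, has two distinct strong solutions.*

Next, for small $h$, put
$$
\omega_\kappa(h)=h\log(1/h)\,(\log\log(1/h))^\kappa .
$$
By Theorems 3.2 and 3.3, uniqueness holds in dimension one throughout the class of time-independent $b_2$ with modulus $O(\omega_\kappa)$ exactly when $\kappa\le1$. Time dependence changes the threshold.

**Theorem 4.5.** *Let $d=1$ and consider $dX_t=b_2(t,X_t)\beta_t\,dt+dB_t$, $X_0=x$, where $b_2$ is bounded and Borel and*
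$$
\sup_t\,\omega_{\mathbb R}(b_2(t,\cdot),h)=O(\omega_\kappa(h))\quad\text{as }h\downarrow0.\tag{4.4}
$$

*(i) If $\kappa\le1/2$, then for every $x$ and every bounded progressive $\beta$, any two solutions are indistinguishable.*

*(ii) If $\kappa>1/2$, there is an open set $E\subset\mathbb R^2$ such that $b_2=\mathbf 1_E$ satisfies (4.4) and the equation with $x=0$ and $\beta_t=\mathbf 1_{E^c}(t,B_t)$ has two distinct strong solutions.*

These three results are proved in Subsection 7.1.2.

## 5. An energy inequality for successive additive functionals

In this section $W$ is the coordinate process. Let $f_1,\dots,f_n$ be nonnegative, bounded, integrable Borel functions on $\mathbb R^d$. Put $\sigma_0=0$ and, for $a\in[0,1]$,
$$
\sigma_j(a)=\inf\Big\{t\ge\sigma_{j-1}:\int_{\sigma_{j-1}}^tf_j(W_s)ds\ge a\Big\},\qquad \sigma_j=\sigma_j(1).
$$
By induction, $\sigma_n\le T$ if and only if there are times $0\le s_0\le\dots\le s_n\le T$ with $\int_{s_{j-1}}^{s_j}f_j(W_s)ds\ge1$ for every $j$.

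**Proposition 5.1.** *For every probability measure $\nu$ of finite energy,*
$$
\big(\mathbb E_\nu e^{-\sigma_n}\big)^2\le\mathcal E(\nu,\nu)\Big(\sum_{j=1}^n\frac1{\|f_j\|_{L^1}}\Big)^{-1}.\tag{5.1}
$$

*Proof.* If some $f_j$ vanishes almost everywhere, then $\sigma_n=\infty$ almost surely. We may therefore assume that all the norms are positive.

For a stopping time $S$, define
$$
\nu_S(A)=\mathbb E_\nu[e^{-S};\,S<\infty,\ W_S\in A],\qquad U_S=G*\nu_S .
$$
The strong Markov property gives, for Borel $\phi\ge0$,
$$
\int\phi\,U_S\,dy=\mathbb E_\nu\int_S^\infty e^{-t}\phi(W_t)\,dt.\tag{5.2}
$$
Hence $S\le S'$ implies $U_{S'}\le U_S$ almost everywhere. The inequality then holds everywhere, because $e^{-t}p_t*U_S\uparrow U_S$ pointwise as $t\downarrow0$. Since
$$
\mathcal E(\nu_S,\nu_{S'})=\int U_S\,d\nu_{S'}=\int U_{S'}\,d\nu_S,
$$
the mutual energy is nonincreasing in each of the two stopping times. In particular, it is at most $\mathcal E(\nu,\nu)$.

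Put $v_j=U_{\sigma_{j-1}}-U_{\sigma_j}$ and $\mathcal E_j=\mathcal E(\nu_{\sigma_j},\nu_{\sigma_j})$. By (5.2) and the change of variable $t=\sigma_j(a)$,
$$
\int\phi f_jv_j\,dy=\mathbb E_\nu\int_{\sigma_{j-1}}^{\sigma_j}e^{-t}(\phi f_j)(W_t)\,dt=\int_0^1\!\!\int\phi\,d\nu_{\sigma_j(a)}\,da .
$$
This holds first for bounded $\phi\ge0$, and then for all $\phi\ge0$ by monotone convergence. Taking $\phi=1$ gives
$$
\int f_jv_j\,dy\ge\mathbb E_\nu e^{-\sigma_n}.
$$
Taking $\phi=U_{\sigma_{j-1}}$ and $\phi=U_{\sigma_j}$, subtracting, and using $\sigma_{j-1}\le\sigma_j(a)\le\sigma_j$, we get
$$
\int f_jv_j^2\,dy=\int_0^1\big[\mathcal E(\nu_{\sigma_{j-1}},\nu_{\sigma_j(a)})-\mathcal E(\nu_{\sigma_j},\nu_{\sigma_j(a)})\big]da\le\mathcal E_{j-1}-\mathcal E_j .
$$
The Cauchy–Schwarz inequality now yields
$$
\frac{(\mathbb E_\nu e^{-\sigma_n})^2}{\|f_j\|_{L^1}}\le\mathcal E_{j-1}-\mathcal E_j .
$$
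Summing over $j$ proves (5.1). ∎

We apply this to the mean oscillations of $b_2$. For $j\ge1$, let
$$
h_j=2^{-j},\qquad g_j(y)=\int|b_2(y+z)-b_2(y)|\,\varphi_{4h_j}(z)\,dz,\qquad m_j=h_j^{-1}\,g_j*\varphi_{3h_j}.
$$
For $n<N$, let $\mathcal R_{q,T}(n,N)$ be the set of continuous paths $w$ for which there are times $0\le t_N\le\dots\le t_n\le T$ with
$$
q\int_{t_{j+1}}^{t_j}m_j(w_s)\,ds\ge1,\qquad n\le j<N.\tag{5.3}
$$
These sets decrease with $N$. They are Borel by the observation preceding Proposition 5.1.

**Corollary 5.2.** *Under Assumption 3.1 there is a polar set $\mathcal N$, depending only on $b_2$, such that*
$$
\lim_{N\to\infty}\mathbb P_x\big(\mathcal R_{q,T}(n,N)\big)=0
$$
*for all $x\notin\mathcal N$, all $T>0$ and all integers $q,n\ge1$.*

*Proof.* Cover $\mathbb R^d$ by countably many open balls $V$, each with closure inside a set $U$ from Assumption 3.1. For large $j$, Fubini's theorem gives $\|m_j\mathbf 1_V\|_{L^1}\le\omega_U(b_2,4h_j)/h_j$. Therefore
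$$
\frac1{\|m_j\mathbf 1_V\|_{L^1}}\ge\frac14\int_{4h_j}^{8h_j}\frac{dh}{\omega_U(b_2,h)},
$$
and every tail of the series of these reciprocals diverges.

Define $\mathcal R^V$ like $\mathcal R$, with $m_j\mathbf 1_V$ in place of $m_j$. Let $\mathcal R^*$ be the union of the sets $\bigcap_N\mathcal R^V_{q,T}(n,N)$ over all $V$ and all positive integers $q,T,n$. Apply Proposition 5.1 to $qm_{N-1}\mathbf 1_V,\dots,qm_n\mathbf 1_V$ and let $N\to\infty$. This gives $\mathbb P_\nu(\mathcal R^*)=0$ whenever $\nu$ has finite energy. Hence the Borel set
$$
\mathcal N=\{x:\mathbb P_x(\mathcal R^*)>0\}
$$
is polar.

It remains to show that $\bigcap_N\mathcal R_{q,T}(n,N)\subset\mathcal R^*$. For a path $w$ in this intersection, a diagonal extraction gives times $T\ge t_n\ge t_{n+1}\ge\cdots\ge0$ satisfying (5.3) for every $j\ge n$. Let $t_\infty$ be their limit, and choose $V$ containing $w_{t_\infty}$. For large $j$ the path stays in $V$ on $[t_\infty,t_j]$, so $w\in\mathcal R^*$. ∎

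## 6. Application to layered corridors

We return to the set $E$ in (2.1).

**Proposition 6.1.**

*(i) If $\sum_nn^{-2}\log(1/\ell_n)=\infty$, then every bounded control is admissible at every initial point, for both (2.2) and (2.3).*

*(ii) Suppose that $(w_n)$ is eventually nonincreasing and $\sum_nn^{-2}\log(1/w_n)<\infty$. Then, for every $x$, equation (2.3) with $\alpha_t=\mathbf 1_{E^c}(x+B_t)$ has a strong solution $Y$ such that, almost surely, $Y_t>x+B_t$ at all times after $x+B$ first hits $0$.*

*Consequently, if $(w_n)$ is eventually nonincreasing and $w_n\ge\ell_n^C$ for some $C$ and all large $n$, then every control is admissible for (2.3) if and only if*
$$
\sum_n\frac{\log(1/\ell_n)}{n^2}=\infty .
$$

For example, all controls are admissible for $\ell_n=2^{-n}$, but not for $\ell_n=1/n$. If $\ell_n=\exp(-n/(\log n)^\kappa)$ for large $n$, with $\kappa\ge0$, then all controls are admissible exactly when $\kappa\le1$.

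*Proof.* For $0\le a_1\le a_2\le\cdots$, writing $1/n=\sum_{i\ge n}1/(i(i+1))$ shows that
$$
\sum_n\frac{a_{n+1}-a_n}{n}<\infty\iff\sum_n\frac{a_n}{n^2}<\infty.\tag{6.1}
$$

(i) The indicator of $E\cap(\ell_n,\infty)$ has variation at most $n$, and the rest of $E$ has measure at most $\ell_n$. Thus
$$
\omega_{\mathbb R}(\mathbf 1_E,h)\le nh+2\ell_n\qquad\text{for every }n.\tag{6.2}
$$
For $h\in[\ell_{n+1},\ell_n]$, this gives $\omega_{\mathbb R}(\mathbf 1_E,h)\le(n+3)h$. By (6.1),
$$
\int_0^1\frac{dh}{\omega_{\mathbb R}(\mathbf 1_E,h)}\ge\sum_n\frac{\log(\ell_n/\ell_{n+1})}{n+3}=\infty .
$$
The controlled coefficient in (2.2) has at most twice this modulus. Theorem 3.2 therefore applies to both equations.

(ii) Let $W=x+B$, let $L$ be its local time at $0$, and put $z_N=w_{2N}$. Fix $t>0$, an integer $k$ such that $(w_n)_{n\ge2k}$ is nonincreasing, and an integer $M>2k$. Let $Z=Z^{z_M}$ be given by Lemma 4.3, and set
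$$
\tau_N=t\wedge\inf\{s:Z_s\ge z_N\},\qquad\text{so that}\quad 0=\tau_M\le\dots\le\tau_{2k}.
$$
For $2k\le N<M$, define
$$
f_N(y)=\frac1{N-k}\sum_{n=k+1}^N(y-\ell_{2n})^+,\qquad F_N(s)=\int_0^1f_N(W_s+rZ_s)\,dr .
$$

For $\tau_{N+1}<s<\tau_N$ we have $z_{N+1}\le Z_s\le z_N$. Suppose that at such a time $W_s<\ell_{2n}<W_s+Z_s$ for some $k<n\le N$. Since $Z_s\le w_{2n}\le w_{2n-1}$,
$$
W_s\in(\ell_{2n+1},\ell_{2n})\subset E^c,\qquad W_s+Z_s\in(\ell_{2n},\ell_{2n-1})\subset E .
$$
The index $n$ is then unique, and the integrand defining $Z$ equals one. Hence, almost everywhere on this time interval,
$$
(N-k)\big(f_N'(W_s+Z_s)-f_N'(W_s)\big)\le\dot Z_s .
$$
By (4.3) and the inequality $2(N-k)\ge N$,
$$
\mathbb E\big[F_N(\tau_N)-F_N(\tau_{N+1})\big]\le\frac{z_N-z_{N+1}}2+\frac1N\log\frac{z_N}{z_{N+1}} .\tag{6.3}
$$

The functions $f_N$ increase with $N$ and satisfy $y^+-\ell_{2k}\le f_N(y)\le y^+$. Therefore
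$$
\sum_{N=2k}^{M-1}\big[F_N(\tau_N)-F_N(\tau_{N+1})\big]\ge F_{2k}(\tau_{2k})-F_{M-1}(0)\ge W_{\tau_{2k}}^+-x^+-\ell_{2k}-z_M .
$$
Tanaka's formula and (6.3) give
$$
\tfrac12\mathbb E L_{\tau_{2k}}\le\eta_k:=\ell_{2k}+2z_{2k}+\sum_{N\ge2k}\frac1N\log\frac{z_N}{z_{N+1}} .
$$
By (6.1), $\eta_k\to0$.

On $\{Z_t<z_{2k}\}$ we have $\tau_{2k}=t$. Letting $M\to\infty$ and using Fatou's lemma, we obtain $\mathbb E[L_t;Z_t^{0+}=0]\le2\eta_k$. Letting $k\to\infty$ shows that $Z_t^{0+}>0$ almost surely on $\{L_t>0\}$. Now $Z^{0+}$ is nondecreasing, and $L$ is positive immediately after $W$ first hits $0$. Thus $Y=W+Z^{0+}$ has the stated property.

The final assertion follows from (i) and (ii), since $W$ hits $0$ before $T$ with positive probability. ∎

## 7. Proofs of the main results

### 7.1. Proofs of the results in Section 4

#### 7.1.1. Proposition 4.2 and Theorem 4.1

The next lemma replaces a function by its local average along a path. It allows us to express everything in terms of just one of the two solutions.

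**Lemma 7.1.** *Let $g$ be bounded and Borel, $h>0$ and $\xi\in\mathcal I_K$. There is a progressive process $H$ with $|H|\le1$ such that, for all stopping times $S\le S'\le T$,*
$$
\Big|\int_S^{S'}(g-g*\varphi_h)(\xi_t)\,dt\Big|\le C_{d,K}\|g\|_\infty\,h\Big(h+S'-S+\Big|\int_S^{S'}H_t\cdot dB_t\Big|\Big).
$$

*Proof.* Let $\Gamma$ be the standard fundamental solution of $\frac12\Delta\Gamma=\delta_0$. By the mean value property, $k=\Gamma-\Gamma*\varphi_1$ vanishes outside the unit ball, so $k\in W^{1,1}(\mathbb R^d)$. The function $v=g*(h^{2-d}k(\cdot/h))$ is continuously differentiable and satisfies
$$
\tfrac12\Delta v=g-g*\varphi_h,\qquad |v|\le C\|g\|_\infty h^2,\qquad|\nabla v|\le C\|g\|_\infty h .
$$
Apply Itô's formula to mollifications of $v$ and pass to the limit using Lemma A.1(iii). The integral to be estimated then equals
$$
v(\xi_{S'})-v(\xi_S)-\int_S^{S'}\nabla v(\xi_t)\cdot(\gamma_t\,dt+dB_t),
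$$
and the bound follows. ∎

*Proof of Proposition 4.2.* Let $\delta\le1$. Constants may depend on $x,\varepsilon,K,T,b_1,b_2$ and the dimensions, but not on $\delta,\beta,X,Y$.

**Step 1: Removing $b_1$.** Both $|X|$ and $|Y|$ are bounded by $|x|+1+KT+\sup_{t\le T}|B_t|$. We can therefore fix a constant $R>|x|+1$ such that
$$
\theta=T\wedge\inf\{t:|X_t|\vee|Y_t|\ge R\}
$$
satisfies $\mathbb P(\theta<T)\le\varepsilon/3$. Let $u$ be given by Theorem B.1 with $f=b_1\mathbf 1_{D(0,R)}$ and $p=2d+2$. For $\xi=X,Y$, on $[0,\theta]$,
$$
d\big(\xi_t+u(t,\xi_t)\big)=\lambda u(t,\xi_t)dt+\big(\mathrm{Id}+\nabla u(t,\xi_t)\big)\big((b_2(\xi_t)\beta_t+e_t^\xi)dt+dB_t\big).
$$
Set
$$
Z_t=X_t+u(t,X_t)-Y_t-u(t,Y_t),\qquad \rho_t=(|Z_t|^2+\delta^2)^{1/2}.
$$
Then $|X_t-Y_t|\le2\rho_t$ and $\rho_0<2\delta$. By (B.1) and Lemma A.1(ii), there is a process $\Lambda\ge0$ such that
$$
|\nabla u(t,X_t)-\nabla u(t,Y_t)|\le\Lambda_t\rho_t,\qquad\mathbb E\int_0^T\Lambda_t^2\,dt\le C .
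$$
So the diffusion coefficient of $Z$ is bounded by $\Lambda_t\rho_t$, and its drift is bounded by
$$
C\big((1+\Lambda_t)\rho_t+|b_2(X_t)-b_2(Y_t)|+|e_t^X|+|e_t^Y|\big).
$$

At $z=Z_t$, the gradient and Hessian of $z\mapsto\frac12\log(|z|^2+\delta^2)$ are bounded by $1/\rho_t$ and $C/\rho_t^2$. Itô's formula therefore gives, simultaneously for all $s\le t\le\theta$,
$$
\log\frac{\rho_t}{\rho_s}\le M_t-M_s+A_t-A_s+C\int_s^t\frac{|b_2(X_r)-b_2(Y_r)|}{\rho_r}\,dr.\tag{7.1}
$$
Here $M$ is a continuous martingale with $d\langle M\rangle_t\le C\Lambda_t^2dt$, and
$$
A_t=C\int_0^t\Big(1+\Lambda_r^2+\frac{|e_r^X|+|e_r^Y|}{\delta}\Big)dr .
$$
In particular, $\mathbb E[\langle M\rangle_\theta+A_\theta]\le C$.

**Step 2: Crossing one scale.** Put
$$
\tau_j=\theta\wedge\inf\{t:\rho_t\ge h_j\},\qquad I_j=[\tau_{j+1},\tau_j].
$$
These intervals do not overlap. Fix $n_0\ge1$ with $2h_{n_0}\le\varepsilon$, and let
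$$
\Sigma=\Big\{\theta=T,\ \sup_{t\le T}|X_t-Y_t|>\varepsilon\Big\}.
$$

For $|y-y'|\le2h_j$ we have
$$
|b_2(y)-b_2(y')|\le2^d\big(g_j(y)+g_j(y')\big),\qquad g_j*\varphi_{h_j}(y')\le3^dh_j\,m_j(y).\tag{7.2}
$$
The first bound follows by averaging the triangle inequality over an intermediate point in $D(y,2h_j)$. The second follows from $D(y',h_j)\subset D(y,3h_j)$.

Let $j\ge n_0$ satisfy $h_{j+1}\ge2\delta$. On $\Sigma$, the process $\rho$ starts below $h_{j+1}$ and reaches $h_j$. Apply (7.1) with $t=\tau_j$ and with $s$ the last time before $\tau_j$ at which $\rho=h_{j+1}$. Then $[s,t]\subset I_j$, and $h_j/2\le\rho\le h_j$ on $[s,t]$. The first bound in (7.2) gives
$$
\log2\le\operatorname*{osc}_{I_j}M+A_{\tau_j}-A_{\tau_{j+1}}+\frac C{h_j}\int_{I_j}\big(g_j(X_t)+g_j(Y_t)\big)dt .
$$

Now apply Lemma 7.1 to $X$ and to $Y$ on $I_j$, with $g=g_j$ and $h=h_j$. Since $|X-Y|\le2h_j$ throughout $I_j$, the second bound in (7.2) yields
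$$
\log2\le\zeta_j+C_0\int_{I_j}m_j(X_t)\,dt\qquad\text{on }\Sigma,\tag{7.3}
$$
where
$$
\zeta_j=\operatorname*{osc}_{I_j}M+A_{\tau_j}-A_{\tau_{j+1}}+C_0\big(h_j+|I_j|+|N_j|+|N_j'|\big).
$$
The variables $N_j,N_j'$ are Brownian stochastic integrals over $I_j$ with integrands bounded by one. Doob's inequality and the Itô isometry give
$$
\sum_j\mathbb E\Big[\big(\operatorname*{osc}_{I_j}M\big)^2+N_j^2+N_j'^2\Big]\le16\,\mathbb E\langle M\rangle_\theta+2T .
$$
The sum over $j$ of the other terms in $\zeta_j$ has bounded expectation. By Markov's inequality,
$$
\sum_{j\ge1}\mathbb P(\zeta_j>1/2)\le C_1.\tag{7.4}
$$

**Step 3: Choosing $\delta$.** Fix integers $q\ge6C_0$ and $r\ge3C_1/\varepsilon$. By Corollary 5.2, we can choose $n_1,\dots,n_r$ successively, with $n_0<n_1<\dots<n_r$, so that
$$
\mathbb P_x\big(\mathcal R_{q,T}(n_{i-1},n_i)\big)\le e^{-K^2T}\varepsilon^2/9,\qquad 1\le i\le r .
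$$
Set $\delta=h_{n_r}/2$. Then (7.3) holds for $n_0\le j<n_r$.

By (7.4), there is an index $i$ such that, outside an event of probability at most $\varepsilon/3$, we have $\zeta_j\le1/2$ for all $n_{i-1}\le j<n_i$. Since $\log2-\frac12>\frac16$, inequality (7.3) then places $X$ in $\mathcal R_{q,T}(n_{i-1},n_i)$ whenever $\Sigma$ occurs. By Lemma A.1(i), $X$ belongs to this set with probability at most $\varepsilon/3$. Hence $\mathbb P(\Sigma)\le2\varepsilon/3$. Adding $\mathbb P(\theta<T)$ finishes the proof. ∎

*Proof of Theorem 4.1.* Solutions have zero defect, so Proposition 4.2 gives uniqueness.

For existence, mollify $b_1$ and $b_2$ in space. The resulting Lipschitz equations have strong solutions starting at $x$, all in one class $\mathcal I_K$. Their defects with respect to (4.1) tend to zero in $L^1(dt\otimes\mathbb P)$ by Lemma A.1(iii). By Proposition 4.2, these solutions form a Cauchy sequence for uniform convergence in probability. A second use of Lemma A.1(iii) shows that the limit solves (4.1). It is strong because the approximations are.

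For the last assertion, the defect of $X^n$ with respect to $\beta$ is $b_2(X^n)(\beta^n-\beta)$, which tends to zero in $L^1$. Proposition 4.2 gives uniform convergence in probability. All moments converge because $X^n-X$ is uniformly bounded. ∎

#### 7.1.2. Lemma 4.3, Proposition 4.4 and Theorem 4.5

*Proof of Lemma 4.3.* We use monotone approximation, as in [6]. The Lipschitz functions $\chi_n=1\wedge n\operatorname{dist}(\cdot,E^c)$ increase to $\mathbf 1_E$. For each path, solve the scalar equation
$$
\dot Z_t=\mathbf 1_{E^c}(t,W_t)\,\chi_n(t,W_t+Z_te_1),\qquad Z_0=\epsilon .
$$
By comparison, the solutions increase with $n$ and with $\epsilon$. They are adapted to $B$, and they are nondecreasing and $1$-Lipschitz in time. Let $n\to\infty$ and then $\epsilon\downarrow0$. Lemma A.1(iii) justifies both passages to the limit in the equation.

For smooth $f$, formula (4.3) is Itô's formula, since $\partial_y^2F=(f'(y+z)-f'(y))/z$. For Lipschitz $f$, mollify. The first derivatives of $F$ converge pointwise and boundedly on $\{z>0\}$. The last term converges by Lemma A.1(iii), because $Z\ge\epsilon$. ∎

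The two remaining counterexamples make the path cross a sequence of periodic patterns.

**Lemma 7.2.** *In the setting of Lemma 4.3, let $z_k\downarrow0$, $p_k$ and $\delta_k$ be positive numbers satisfying, for large $k$,*
$$
2z_k\le p_k\le1,\qquad\delta_k\le1,\qquad\frac{\delta_k}{p_k}\ge\log\frac1{z_{k+1}}+k+1 .\tag{7.5}
$$
*Let $S_k$ be finite stopping times, and put $S_k'=S_k+\delta_k$. Suppose that, almost surely, $S_k'\to0$ and the following hold for all large $k$:*

*(a) $S_k'\le S_{k-1}$;*

*(b) for $t\in[S_k,S_k']$ and $z\in[0,z_k]$, the point $(t,W_t+ze_1)$ lies in $E$ if and only if $W_t^1+z\in p_k\mathbb Z+(0,z_k)$.*

*Then, almost surely, $Z_t^{0+}>0$ for all $t>0$.*

*Proof.* Let $Z=Z^\epsilon$. Apply (4.3) to the $p_k$-periodic function that equals $f(y)=y(p_k-y)/(2p_k)$ on $[0,p_k]$. It satisfies $0\le f\le p_k/8$ and $|f'|\le1/2$. When $y$ and $y+z$ are off the lattice $p_k\mathbb Z$,
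$$
f'(y+z)-f'(y)=\#\big(p_k\mathbb Z\cap(y,y+z)\big)-z/p_k .
$$

Suppose that (b) holds and $Z_{S_k'}<z_k$. For $t\in[S_k,S_k']$, the interval $(W_t^1,W_t^1+Z_t)$ contains at most one lattice point. When it contains one, (b) shows that $\dot Z_t=1$. Therefore (4.3) gives
$$
\log\frac{Z_{S_k'}}{Z_{S_k}}\ge\frac{\delta_k}{p_k}-1-|N_k|,\qquad N_k=2\int_{S_k}^{S_k'}\partial_yF\,dB^1,\qquad\mathbb EN_k^2\le1 .
$$
If also $Z_{S_k}\ge z_{k+1}$ and $|N_k|\le k$, then (7.5) gives $Z_{S_k'}\ge1$, a contradiction. Thus (b), $Z_{S_k}\ge z_{k+1}$ and $|N_k|\le k$ together imply $Z_{S_k'}\ge z_k$.

Let $n$ be large, and let $\Omega_n$ be the event that (a) and (b) hold for all $k\ge n$. Take $\epsilon=z_{M+1}$ with $M>n$. Downward induction from $k=M$ to $k=n$ gives
$$
\mathbb P\big(Z^{z_{M+1}}_{S_n'}\ge z_n\big)\ge\mathbb P(\Omega_n)-\sum_{k\ge n}k^{-2}.
$$
The events on the left decrease with $M$, so the same bound holds for $Z^{0+}$. Now let $n\to\infty$, and use $S_n'\to0$ and the monotonicity of $Z^{0+}$. ∎

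*Proof of Proposition 4.4.* Take $p_k=2^{-5k/2}$, $z_k=p_k/2$ and $\delta_k=4^{-k}/k$. These satisfy (7.5). Define
$$
E=\bigcup_{k\ge1}\big\{y:\ 2^{-k-1}<|y|<2^{-k},\ \ y^1\in p_k\mathbb Z+(0,z_k)\big\}.
$$
The $k$-th piece has perimeter at most $C2^{-k(d-1)}(1+2^{-k}/p_k)\le C2^{-k(d-5/2)}$. Hence $\mathbf 1_E\in BV$ for $d\ge3$.

Let $S_k$ be the first time that $|B|=\frac34 2^{-k}$. Then
$$
\mathbb P\Big(\sup_{s\le\delta_k}|B_{S_k+s}-B_{S_k}|\ge2^{-k}/8\Big)\le Ce^{-ck}.
$$
By the Borel–Cantelli lemma, almost surely $\frac58 2^{-k}<|B|<\frac78 2^{-k}$ on $[S_k,S_k']$ for all large $k$. This gives (a) and (b), and clearly $S_k'\to0$. Lemma 7.2 provides a second strong solution. ∎

*Proof of Theorem 4.5.* Throughout, $z_k=\exp(-2^k)$.

(i) We may take $\kappa=1/2$. Let $X,Y$ be two solutions, and put
$$
\tau_k=T\wedge\inf\{t:|X_t-Y_t|\ge z_k\}.
$$
For large $k$, set $h=z_{k+1}$ and $\bar b(t,\cdot)=b_2(t,\cdot)*\varphi_h$. By (4.4), the spatial $L^1$ norms of $h^{-1}(b_2-\bar b)$ and $\partial_y\bar b$ are at most $C2^k\sqrt k$, uniformly in $t$. The time derivative of $\log(|X_t-Y_t|+h)$ is at most
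$$
\Psi_t=C\Big(\frac{|b_2-\bar b|(t,X_t)+|b_2-\bar b|(t,Y_t)}h+\int_0^1|\partial_y\bar b|\big(t,(1-r)X_t+rY_t\big)dr\Big).
$$
As in [12], we use the fact that the interpolated processes are again nondegenerate: they all lie in one class $\mathcal I_K$. Lemma A.1(iv) gives
$$
\mathbb E\int_{\tau_{k+1}}^{(\tau_{k+1}+s)\wedge T}\Psi_t\,dt\le C2^k\sqrt{ks},\qquad s\le1 .
$$
On $\{\tau_k<T\}$, the integral of $\Psi$ over $[\tau_{k+1},\tau_k]$ is at least $\log(z_k/(2z_{k+1}))\ge2^{k-1}$. Therefore
$$
\mathbb P(\tau_k<T,\ \tau_k-\tau_{k+1}\le s)\le C\sqrt{ks}.
$$

If $X$ and $Y$ are distinct, then $\pi=\mathbb P(\tau_n<T)>0$ for some $n$. Take $s=c/k$, where $c\in(0,1]$ and $C\sqrt c\le\pi/2$. For all large $k$ we obtain $\mathbb E[\tau_k-\tau_{k+1}]\ge c\pi/(2k)$. This contradicts $\sum_k(\tau_k-\tau_{k+1})\le T$.

(ii) Fix $1<\gamma<2\kappa$, and put
$$
\delta_k=k^{-\gamma},\qquad p_k=2^{-k-2}\delta_k,\qquad \psi_k(t,y)=t-4\sum_{i>k}\delta_i-k^{-\kappa}(1+y).
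$$
Condition (7.5) holds for all $k$ from some $k_0$ on. For $y>-1$ we have
$$
\psi_{k-1}\le\psi_k-4\delta_k.\tag{7.6}
$$
Hence the open strips $Q_k=\{(t,y):y>-1,\ 0<\psi_k(t,y)<4\delta_k\}$ are disjoint. Define
$$
E=\bigcup_{k\ge k_0}\big\{(t,y)\in Q_k:\ y\in p_k\mathbb Z+(0,z_k)\big\}.
$$

At a fixed time, the section of $Q_k$ is an interval of length at most $4\delta_kk^\kappa$. The $k$-th piece of $E$ therefore contributes at most $C2^kk^\kappa$ intervals, each of length at most $z_k$. For $z_{n+1}<h\le z_n$, it follows that
$$
\omega_{\mathbb R}(\mathbf 1_E(t,\cdot),h)\le C\sum_k2^kk^\kappa\min(h,z_k)\le C2^nn^\kappa h\le C\omega_\kappa(h).
$$
This proves (4.4).

Let $S_k=\inf\{t\ge0:\psi_k(t,B_t)=\delta_k\}$. This time is finite, because $\psi_k(0,0)<0$ and $\psi_k(t,B_t)\to\infty$ as $t\to\infty$. Also $S_k\to0$, because $\psi_k(t,B_t)-\delta_k\to t$ as $k\to\infty$.

Choose $\eta<1/2$ with $\gamma(1-\eta)<\kappa$, so that $k^{-\kappa}\delta_k^\eta=o(\delta_k)$. Brownian paths are locally $\eta$-Hölder. Thus, almost surely and for all large $k$, we have $B>-1$ on $[0,S_k']$ and
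$$
\psi_k(t,B_t+z)=\delta_k+(t-S_k)-k^{-\kappa}(B_t-B_{S_k}+z)\in(0,3\delta_k)
$$
for $t\in[S_k,S_k']$ and $z\in[0,z_k]$. This gives (b). By (7.6), $\psi_{k-1}(t,B_t)<0$ on $[0,S_k']$, which gives (a). Lemma 7.2 completes the proof. ∎

### 7.2. Proofs of the admissibility theorems

*Proof of Theorem 3.2.* Apply Theorem 4.1 with $\beta_t=b_3(t,\alpha_t)$ and $\beta^n_t=b_3(t,\alpha^n_t)$. If each $b_3(t,\cdot)$ is continuous, convergence in measure of $\alpha^n$ implies convergence in measure of $\beta^n$. ∎

*Proof of Theorem 3.3.* The ratio $\omega(h)/h$ is nonincreasing. It tends to infinity as $h\downarrow0$, since $\int_0^1dh/\omega<\infty$. Hence the numbers
$$
s_n=\sup\{h\in(0,1]:\omega(h)\ge nh\}
$$
are positive and nonincreasing, and
$$
\sum_n\frac{\log(s_n/s_{n+1})}{n+1}\le\int_0^1\frac{dh}{\omega(h)}<\infty .
$$
By (6.1), $\sum_nn^{-2}\log(1/s_n)<\infty$. We must make the widths summable without losing this property, so we set
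$$
w_n=\frac{s_n}{n(n+1)},\qquad \ell_n=\sum_{i\ge n}w_i\le\frac{s_n}n=(n+1)w_n .
$$
Then $\ell_1\le1$, the widths decrease, and $\sum_nn^{-2}\log(1/w_n)<\infty$. Proposition 6.1(ii) gives two strong solutions. They are distinct on $[0,T]$, since $x+B$ hits $0$ before $T$ with positive probability.

It remains to bound the modulus. If $w_{N+1}<h\le w_N$, then $h<s_N$, so $Nh\le\omega(h)$. By (6.2) with $n=N+1$,
$$
\omega_{\mathbb R}(\mathbf 1_E,h)\le(N+1)h+2(N+2)w_{N+1}\le(3N+5)h .
$$
For $N\ge2$, this is at most $6Nh\le6\omega(h)$.

For $h>w_2$, treat the top layer and the part of $E$ below $\ell_3$ separately. Since $\ell_3\le s_2/3=2w_2$, we obtain
$$
\omega_{\mathbb R}(\mathbf 1_E,h)\le2(h\wedge w_1)+2\ell_3\le6(h\wedge w_1).
$$
Finally, $h\wedge w_1<s_1$, so $h\wedge w_1\le\omega(h\wedge w_1)\le\omega(h)$. ∎

## Appendix A. Itô processes with bounded drift

The following estimates are standard.

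**Lemma A.1.** *Let $\xi\in\mathcal I_K$. Constants depend only on $d,K,T$.*

*(i) $\mathbb P(\xi\in A)\le e^{K^2T/2}\,\mathbb P_{\xi_0}(A)^{1/2}$ for every Borel set $A\subset C([0,T];\mathbb R^d)$.*

*(ii) $\mathbb E\int_0^T|f(t,\xi_t)|dt\le C\|f\|_{L^{d+1}([0,T]\times\mathbb R^d)}$ for every Borel $f$.*

*(iii) Let $f_n\to f$ boundedly and almost everywhere, and let $\xi^n\in\mathcal I_K$ have bounded initial points. Then $\mathbb E\int_0^T|f_n-f|(t,\xi_t^n)dt\to0$. If also $\xi_t^n\to\xi_t$ in probability for each $t$, then $\mathbb E\int_0^T|f_n(t,\xi_t^n)-f(t,\xi_t)|dt\to0$.*

*(iv) If $d=1$, $\tau\le T$ is a stopping time and $s\le1$, then*
$$
\mathbb E\int_\tau^{(\tau+s)\wedge T}|f(t,\xi_t)|\,dt\le C\sqrt s\,\sup_t\|f(t,\cdot)\|_{L^1}.
$$

*Proof.* Part (i) follows from Girsanov's theorem and the Cauchy–Schwarz inequality. Part (ii) is Krylov's estimate [10, Chapter 2].

For (iii), tightness reduces the problem to a bounded spatial set, where the first assertion follows from (ii). For the second, approximate $f$ in $L^{d+1}_{\rm loc}$ by uniformly bounded continuous functions and use (ii) again.

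For (iv), extend the drift by zero after $T$. The conditional form of (i) gives $\mathbb E[|g(\xi_{\tau+r})|\mid\mathcal F_\tau]\le Cr^{-1/4}\|g\|_{L^2}$ for $r\le1$. For $g\in C_c^\infty$, Itô's formula gives
$$
\mathbb E[g(\xi_{\tau+s})\mid\mathcal F_\tau]=p_s*g(\xi_\tau)+\int_0^s\mathbb E\big[\gamma_{\tau+r}\,(p_{s-r}'*g)(\xi_{\tau+r})\mid\mathcal F_\tau\big]dr .
$$
Since $\|p_t'\|_{L^2}=ct^{-3/4}$, the right side is at most $Cs^{-1/2}\|g\|_{L^1}$. So the conditional law of $\xi_{\tau+s}$ has a density bounded by $Cs^{-1/2}$. Apply this to $|f(\tau+s,\cdot)|$ and integrate in $s$. ∎

## Appendix B. Zvonkin's transformation

We use the following form of the transformation; see [5, 11]. For the assertion about Itô's formula, see [10, Chapter 2].

**Theorem B.1.** *Let $p>d+2$ and let $f\in L^p([0,T]\times\mathbb R^d;\mathbb R^d)$ be bounded. For $\lambda$ large enough there is $u\in W^{1,2}_p([0,T]\times\mathbb R^d;\mathbb R^d)$ such that*
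$$
\partial_tu+\tfrac12\Delta u+(\nabla u)f-\lambda u=-f,\qquad u(T,\cdot)=0 .
$$
*The functions $u$ and $\nabla u$ are bounded and continuous, and $\nabla u$ has operator norm at most $1/2$. Itô's formula holds for $u(t,\xi_t)$ whenever $\xi\in\mathcal I_K$.*

We also use the classical pointwise inequality recalled in [3]: if $v\in W^{1,p}(\mathbb R^d)$ is continuous, then
$$
|v(y)-v(y')|\le C_d|y-y'|\big(\mathcal M|\nabla v|(y)+\mathcal M|\nabla v|(y')\big).\tag{B.1}
$$
Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^p$ for $p>1$.

## References

[1] A.-M. Bogso, R. Likibi Pellat, W. Kuissi Kamdem and O. Menoukeu Pamen, *Stochastic optimal control for systems with drifts of bounded variation: a maximum principle approach*, arXiv:2505.09309.

[2] N. Champagnat and P.-E. Jabin, *Strong solutions to stochastic differential equations with rough coefficients*, Ann. Probab. 46 (2018), 1498–1541.

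[3] G. Crippa and C. De Lellis, *Estimates and regularity results for the DiPerna–Lions flow*, J. Reine Angew. Math. 616 (2008), 15–46.

[4] G. De Philippis and L. Franchi, *Osgood meets Ambrosio–DiPerna–Lions*, arXiv:2607.28118.

[5] E. Fedrizzi and F. Flandoli, *Hölder flow and differentiability for SDEs with nonregular drift*, Stoch. Anal. Appl. 31 (2013), 708–736.

[6] I. Gyöngy and É. Pardoux, *On quasi-linear stochastic partial differential equations*, Probab. Theory Related Fields 94 (1993), 413–425.

[7] E. Hess-Childs and K. Rowan, *Sharp pathwise nonuniqueness for additive SDEs*, arXiv:2604.23883.

[8] H. Holden, K. H. Karlsen and P. H. C. Pang, *Strong solutions of a stochastic differential equation with irregular random drift*, arXiv:2106.01790.

[9] E. F. Kameh, A.-M. Bogso, O. Menoukeu Pamen and F. C. Shu, *Stochastic optimal control for jump diffusion models with singular drifts*, arXiv:2605.06176.

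[10] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[11] N. V. Krylov and M. Röckner, *Strong solutions of stochastic equations with singular time dependent drift*, Probab. Theory Related Fields 131 (2005), 154–196.

[12] J.-F. Le Gall, *Applications du temps local aux équations différentielles stochastiques unidimensionnelles*, Séminaire de Probabilités XVII, Lecture Notes in Math. 986, Springer, 1983, 15–31.

[13] H. Li and D. Luo, *A unified treatment for ODEs under Osgood and Sobolev type conditions*, Bull. Sci. Math. 139 (2015), 114–133.

[14] D. Luo, *The Itô SDEs and Fokker–Planck equations with Osgood and Sobolev coefficients*, arXiv:1605.02820.

[15] O. Menoukeu-Pamen and L. Tangpi, *Strong solutions of some one-dimensional SDEs with random and unbounded drifts*, arXiv:1810.01314.

[16] O. Menoukeu-Pamen and L. Tangpi, *Maximum principle for stochastic control of SDEs with measurable drifts*, arXiv:2101.06205.

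[17] C. St. J. A. Nash-Williams, *Random walk and electric currents in networks*, Proc. Cambridge Philos. Soc. 55 (1959), 181–194.

[18] H. Rost, *The stopping distributions of a Markov process*, Invent. Math. 14 (1971), 1–16.

[19] A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Math. USSR-Sb. 39 (1981), 387–403.

[20] G. Zhao, *SDEs with random and irregular coefficients*, arXiv:2003.04436.

[21] A. K. Zvonkin, *A transformation of the phase space of a diffusion process that removes the drift*, Math. USSR-Sb. 22 (1974), 129–149.
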